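# Agenda Control of $\ell_0$-Regularized Ideal Point Rankings under Sincere Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$-regularized item response model of Seo, Lim, Lee and Park (2025) is designed to correct the ideological ranks of legislators who cast protest votes. We ask whether it gets the ranking right when nobody protests. It need not, even when the probit model holds exactly and the numbers of legislators and bills tend to infinity. For every finite penalty $\lambda>2\sqrt{\log 2}$, including the recommended $\lambda=3$, two types of bills can make the posterior mode place the leftmost 11% of a standard normal legislature beyond its right half. With $4n$ types, the agenda can impose any prescribed ordering on $n$ groups in the tail of that legislature. The unregularized estimator ranks the same legislators consistently. The threshold on $\lambda$ is sharp, and we also find the exact degree of lopsidedness in voting at which failure begins. Finally, we show that fixing the direction of each bill rules out such reversals among sincere legislators, however the others vote.

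## 1 Introduction

Ideal point estimates are often read as ranks. The spacing of the estimates depends on the link function and the priors, so applied work tends to report who is left of whom. Protest voting threatens even this ordinal reading, because a legislator who opposes her party from its flank can look like a moderate (Duck-Mayr and Montgomery, 2023; Fowler and Lewis, 2026).

Seo et al. (2025) address the problem by adding a shift parameter for every vote to the Bayesian item response theory (BIRT) model of Clinton et al. (2004), and penalizing the number of nonzero shifts. Their main empirical findings are changes of rank. In the 116th House, for example, Alexandria Ocasio-Cortez moves from quantile 0.475 to quantile 0.032. To attribute such a change to protest votes, one would like to know that the method preserves the order of legislators who vote sincerely. We ask whether it does.

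Earlier work suggests that it should. Penalized shifts amount to a modified loss function (She and Owen, 2011), here a truncated loss of the kind studied by Wu and Liu (2007) and Park and Liu (2011). In binary regression, resistant losses are known to bias the coefficients unless they are corrected (Copas, 1988; Bianco and Yohai, 1996). Such a bias need not affect order, and under conditions on the design a misspecified regression still recovers the direction of the coefficient vector (Li and Duan, 1989). In one-dimensional monotone item response models, even the total score orders respondents stochastically (Grayson, 1988). The ordinal anomalies known to us have other sources. Those of Hooker et al. (2009) require several dimensions, and those of Gamba et al. (2026) concern item intercepts that the data do not identify.

We show that $\ell_0$ regularization can destroy the order in a one-dimensional model that is correctly specified and identified. The choice of bills can move a whole wing to the opposite end of the scale, and it can arrange any number of groups in any order. The second result recalls the agenda control theorem of McKelvey (1976), although here the agenda controls a measurement and the mechanism is different. To our knowledge, neither an ordinal guarantee nor a counterexample was previously known for this estimator.

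Section 2 defines the estimator. Section 3.1 gives conditions under which its ranking is consistent, and Section 3.2 shows that they are sharp (Theorem 1). Section 3.3 obtains arbitrary orderings (Theorem 2), and Section 3.4 gives a safeguard (Theorem 3). Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Preliminary: The $\ell_0$-Regularized BIRT Estimator

### 2.1 Model and Estimator

The ideal points $\theta_1,\dots,\theta_I$ are drawn independently from a distribution $\mu$ with mean zero and finite positive variance. The bill parameters $(\alpha_j,\beta_j)$, $j\le J$, are drawn independently of these and of each other from a distribution that we call the *agenda*. It has finite second moments, and $\beta_j\ne0$ almost surely. Given the parameters, the votes $y_{ij}$ are independent with
$$P(y_{ij}=1)=p_{ij}=\Phi(\alpha_j+\beta_j\theta_i).$$
Every vote is thus sincere, an assumption that we drop only in Section 3.4. Limits are taken as $I,J\to\infty$ at any relative rate, and $\operatorname{avg}$ denotes $(IJ)^{-1}\sum_{i,j}$.

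For a candidate fit $\psi=(t_i,a_j,b_j)$, put $m_{ij}=a_j+b_jt_i$. Seo et al. (2025) use the yea probability $\Phi(m_{ij}+\gamma_{ij})$ and charge $c=\lambda^2/2$ for each nonzero shift $\gamma_{ij}$. A nonzero shift can bring the likelihood of a vote arbitrarily close to one. After integrating out the latent utilities and optimizing over the shifts, the negative log posterior is therefore $IJ\{L(\psi)+\Pi(\psi)\}$ up to a constant, where
$$L(\psi)=\operatorname{avg}\rho\big((2y_{ij}-1)m_{ij}\big),\qquad \rho(m)=\min\{-\log\Phi(m),\,c\},$$
$$\Pi(\psi)=\frac1{IJ}\Big\{\frac12\sum_i t_i^2+\frac1{50}\sum_j(a_j^2+b_j^2)\Big\}.$$
The constants in $\Pi$ come from their default priors and play no special role.

We call $\hat\psi=(\hat\theta_i,\hat\alpha_j,\hat\beta_j)$ an *$\ell_0$ estimator* if it minimizes $L+\Pi$ up to $o_P(1)$. This covers the exact minimizer and any fit whose log posterior is within $o_P(IJ)$ of the supremum. The case $\lambda=\infty$ is the ordinary posterior mode targeted by Imai et al. (2016).

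Write $\hat m_{ij}=\hat\alpha_j+\hat\beta_j\hat\theta_i$ and $\hat p_{ij}=\Phi(\hat m_{ij})$. The estimator is *rank consistent* if Kendall's coefficient
$$\hat\tau=\binom I2^{-1}\sum_{i<i'}\operatorname{sgn}(\theta_i-\theta_{i'})\operatorname{sgn}(\hat\theta_i-\hat\theta_{i'})$$
satisfies $|\hat\tau|\to1$ in probability. The absolute value allows for reflection of the scale.

### 2.2 The Critical Vote Probability

Extend $\rho$ to $[-\infty,\infty]$ by continuity. A vote with yea probability $p$ has expected loss
$$\ell(p,m)=p\rho(m)+(1-p)\rho(-m).$$
Let $H(p)=-p\log p-(1-p)\log(1-p)$ and $\lambda_0=2\sqrt{\log2}\approx1.665$. The following is the probit version of a calculation for the truncated logistic loss in Park and Liu (2011).

**Lemma 1.** *For $0<p<1$ and $0<\lambda<\infty$,*
$$\ell^*(p):=\min_m\ell(p,m)=\min\{H(p),\;cp,\;c(1-p)\}.$$
*The minimizers are those of $\Phi^{-1}(p)$, $-\infty$, $+\infty$ whose respective terms attain the minimum.*

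By strict concavity of $H$, the ratio $H(p)/p$ decreases strictly from $\infty$ to $2\log2$ on $(0,1/2]$. For $\lambda_0<\lambda<\infty$ there is hence a unique $q=q_\lambda\in(0,1/2)$ with
$$H(q)=cq. \tag{1}$$
Put $m_*=\Phi^{-1}(q)$. The best fit reports a probability in $(q,1-q)$ faithfully and rounds a probability outside $[q,1-q]$ to zero or one. At $p=q$ there are exactly two minimizers, $m_*$ and $-\infty$. The second treats every yea as a protest. For $\lambda=3$ we have $q\approx0.03$.

## 3 Theory

### 3.1 When the Ranking Is Consistent

We begin with a benchmark, whose proof uses standard methods.

**Proposition 1.** *Let $\mu$ have no atoms. Every $\ell_0$ estimator is rank consistent in each of the following cases.*

*(a) $0<\lambda\le\lambda_0$, and the distribution of the cutpoints $-\alpha_j/\beta_j$ has full support.*

*(b) $\lambda_0<\lambda<\infty$, and $q_\lambda\le p_{ij}\le1-q_\lambda$ almost surely.*

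*(c) $\lambda=\infty$, or $\lambda\to\infty$ with $I$ and $J$.*

In case (a), the fitted probabilities tend to zero or one, so the method acts like the Optimal Classification of Poole (2000). In cases (b) and (c), they tend to the true probabilities.

### 3.2 Moving a Wing to the Opposite End

Divide the legislature into a far left, a moderate left and a right. Theorem 1 shows that the far left can be estimated to lie beyond the right.

**Theorem 1.** *Let $z<0$. Suppose that $\mu$ has no atom at $z$ or at $0$, and that*
$$0<\int_{\theta<z}|\theta|\,d\mu<\frac14\int|\theta|\,d\mu. \tag{2}$$
*Let $\Lambda\subset(\lambda_0,\infty)$ be finite and nonempty, and let $\delta>0$. There is an agenda with $2|\Lambda|$ bill types such that the following holds with probability tending to one, for every $\lambda\in\Lambda$ and every $\ell_0$ estimator. After removing at most $\delta I$ legislators and possibly reflecting the scale,*
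$$\hat\theta_{i_1}<\hat\theta_{i_2}<\hat\theta_{i_3}\qquad\text{whenever}\qquad \theta_{i_3}<z<\theta_{i_1}<0<\theta_{i_2}.$$

For $\mu=N(0,1)$, condition (2) reads $z<-\sqrt{2\log2}$, which allows any left tail of mass up to 11.9%. As a second example, take three factions at $-6,-4,7$ with shares $1/5,2/5,2/5$, and let $z=-5$. The two reversed pairs of factions have total weight $2/25+2/25$, and the correctly ordered pair has weight $4/25$. Hence $\hat\tau$ can be made arbitrarily close to zero.

The bills used in the proof have yea probability $q$ plus a term of order $\varepsilon$ that depends on ideology. Fitting this dependence accurately gains only order $\varepsilon^2$ in expected loss. Choosing correctly between $m_*$ and $-\infty$ for each legislator gains order $\varepsilon$. However, a bill can assign $m_*$ to one set of legislators and $-\infty$ to the rest only if that set forms a tight cluster far from the others. Two such clusters must be nested or disjoint. Bills with opposite slopes ask for overlapping clusters, and the best compromise need not respect the true order.

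The proof also allows these lopsided bills to form an arbitrarily small share of the agenda, the rest being close, weakly discriminating votes. At $\lambda=3$ their minorities are about 3%, so they pass the 1% screen used by Seo et al. (2025). Because $\Lambda$ is any finite set, agreement across a grid of penalties does not certify the ranking.

Together with Proposition 1, the construction gives two sharp thresholds.

**Corollary 1.** *Let $\mu$ have no atoms.*

*(i) For fixed $\lambda\in(0,\infty]$, rank consistency holds on every agenda whose cutpoints have full support if and only if $\lambda\le\lambda_0$ or $\lambda=\infty$.*

*(ii) Let $\mu$ have bounded support, $\lambda_0<\lambda<\infty$ and $0<q'<1/2$. Rank consistency holds on every agenda with $q'\le p_{ij}\le1-q'$ if and only if $q'\ge q_\lambda$.*

### 3.3 Arbitrary Orderings

Theorem 1 leaves open whether the estimated order must at least consist of a bounded number of monotone pieces. In fact, every finite pattern occurs.

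**Theorem 2.** *Let $\mu$ have an everywhere positive density, and let $\lambda_0<\lambda<\infty$. For every $n$ and every permutation $\pi$ of $\{1,\dots,n\}$, there are an agenda with $4n$ bill types and intervals $T_1<\dots<T_n$ of positive $\mu$-measure with the following property. For every $\ell_0$ estimator, after removing $o_P(I)$ legislators and possibly reflecting the scale,*
$$\hat\theta_i<\hat\theta_{i'}\qquad\text{whenever}\qquad\theta_i\in T_s,\quad\theta_{i'}\in T_{s'},\quad\pi(s)<\pi(s').$$

The agenda and the intervals do not depend on $I$ or $J$, so the exceptions form a vanishing share of each group. The theorem applies in particular when the ideal points are drawn from the model's own prior.

### 3.4 A Safeguard: Fixing the Direction of Each Bill

In both constructions, many estimated slopes have the wrong sign. Theorem 3 shows that this is necessary for a substantial reversal.

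We now allow protest votes, so that $p_{ij}=\Phi(\alpha_j+\beta_j\theta_i+\gamma_{ij})$ with arbitrary true shifts. Call a legislator *sincere* if all her shifts are zero. Let $\mathcal B$ be the set of unordered pairs of sincere legislators with $(\theta_i-\theta_{i'})(\hat\theta_i-\hat\theta_{i'})<0$, and define
$$D=\binom I2^{-1}\sum_{\{i,i'\}\in\mathcal B}\frac1J\sum_j|p_{ij}-p_{i'j}|\,|\hat p_{ij}-\hat p_{i'j}|.$$
This is the share of reversed pairs, weighted by how far the truth and the fit separate them.

**Theorem 3.** *Let $\lambda_0<\lambda<\infty$. Let $\hat\psi$ minimize $L+\Pi$ up to $o_P(1)$, either freely or under possibly data-dependent constraints on the signs of the slopes. If $\omega$ is the share of bills with $\hat\beta_j\beta_j<0$, then*
$$D\le(1+\lambda^2)\,\omega+o_P(1).$$

Fixing the correct direction of all but $o(J)$ bills therefore gives $D\to0$, whatever the agenda and the protest votes. Under sincere voting with atomless $\mu$, the ordinary fit supplies such directions (Appendix A.2). The theorem does not prevent the fit from treating distinct legislators as tied.

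## 4 Conclusion

For any fixed finite $\lambda>2\sqrt{\log2}$, the $\ell_0$-regularized posterior mode has no general ordinal guarantee. A change in rank relative to the ordinary estimator is therefore not by itself evidence of protest voting. Constraining the signs of the slopes removes the reversals exhibited here while retaining the shift parameters.

The results have three limits. First, our agendas are constructed: their bills discriminate weakly and are tuned to $\lambda$, and the groups in Theorem 2 lie far in the tail. We do not claim that the estimates of Seo et al. (2025) for the U.S. House are misordered. Second, the results are asymptotic and give no sample sizes. Third, they concern the global mode that the method seeks, whereas its EM algorithm may stop elsewhere. Whether that algorithm reaches a misordered fit from its default start remains open, as does the ordinal behavior of the $\ell_1$ version.

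## Appendix A: Proofs

### A.1 Proof of Lemma 1 and a Uniform Law

Put $u=-\log\Phi$. Then $\ell(p,m)$ is the minimum of the four functions
$$pu(m)+(1-p)u(-m),\qquad pc+(1-p)u(-m),\qquad pu(m)+(1-p)c,\qquad c.$$
The first three have the unique minimizers $\Phi^{-1}(p)$, $-\infty$ and $+\infty$, with values $H(p)$, $cp$ and $c(1-p)$. The fourth exceeds $cp$. This proves Lemma 1. ∎

**Lemma 2.** *Let $W_{ij}$ be independent with mean zero and variance at most one. Let $\mathcal G$ be the set of matrices in $[0,1]^{I\times J}$ for which some ordering of the rows makes each column monotone, in either direction. Then $\mathbb E\sup_{g\in\mathcal G}|\operatorname{avg}W_{ij}g_{ij}|\to0$, uniformly over such $W$.*

*Proof.* Fix $n\le I$. Given $g$, cut the ordered rows into at most $n$ consecutive blocks of size at most $2I/n$. Let $\bar g_{ij}$ be the first entry of column $j$ in the block of $i$. Monotonicity gives $\sum_i(g_{ij}-\bar g_{ij})^2\le2I/n$, so
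$$|\operatorname{avg}W(g-\bar g)|\le(2/n)^{1/2}(\operatorname{avg}W^2)^{1/2}.$$
For any set $S$ of rows, the Cauchy–Schwarz inequality gives
$$\sum_j\Big|\sum_{i\in S}W_{ij}\Big|\le(JX)^{1/2},\qquad X=\sum_{i,i'}\Big|\sum_jW_{ij}W_{i'j}\Big|,$$
and $\mathbb EX\le IJ+I^2\sqrt J$. The expected supremum is thus at most $(2/n)^{1/2}+n(I^{-1}+J^{-1/2})^{1/2}$. Let $I,J\to\infty$ and then $n\to\infty$. ∎

For fixed finite $\lambda$, put $R(\psi)=\operatorname{avg}\ell(p_{ij},m_{ij})$. Then
$$L-R=\operatorname{avg}(y_{ij}-p_{ij})\{\rho(m_{ij})-\rho(-m_{ij})\}.$$
Lemma 2, applied conditionally on the parameters, gives $\sup_\psi|L-R|=o_P(1)$. Hence
$$R(\hat\psi)+\Pi(\hat\psi)\le\inf_\psi\{R(\psi)+\Pi(\psi)\}+o_P(1). \tag{3}$$
The same holds in the setting of Theorem 3, with the infimum taken over the constrained set.

For $\lambda_0<\lambda<\infty$, we will use the identity
$$\ell(p,m)=cp+U(m)-(p-q)F(m), \tag{4}$$
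where $U(m)=\ell(q,m)-cq$ and $F(m)=c-\rho(m)+\rho(-m)$. Both functions are continuous on $[-\infty,\infty]$. By Lemma 1, $U\ge0$, with equality exactly at $-\infty$ and $m_*$. The function $F$ increases strictly from $0$ to $2c$.

### A.2 Proof of Proposition 1

Let $p^*_{ij}=\mathbb 1\{p_{ij}>1/2\}$ in case (a), and $p^*_{ij}=p_{ij}$ otherwise. We first show that
$$\operatorname{avg}|\hat p_{ij}-p^*_{ij}|=o_P(1). \tag{5}$$

In cases (a) and (b), $p_{ij}$ has no atoms. Almost surely, $\Phi^{-1}(p_{ij}^*)$ is then the unique minimizer of $\ell(p_{ij},\cdot)$. In (3), compare with the true parameters, after multiplying the bill parameters by an arbitrarily large constant in case (a). These fits have $\Pi=o_P(1)$, so
$$\operatorname{avg}\{\ell(p_{ij},\hat m_{ij})-\ell^*(p_{ij})\}=o_P(1).$$
By compactness, a cell with $|\hat p_{ij}-p^*_{ij}|\ge\delta$ contributes at least an almost surely positive function of $p_{ij}$. Since the law of $p_{ij}$ is fixed, (5) follows.

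In case (c) we use the usual Hellinger argument (van de Geer, 1993); see Chen et al. (2019) for related results with bounded parameters. Let $v_{ij}$ and $\hat v_{ij}$ be the probabilities that $p_{ij}$ and $\hat p_{ij}$ assign to the observed vote. Comparison with the truth gives $\operatorname{avg}\log\{\max(\hat v,e^{-c})/v\}\ge-o_P(1)$. Since $\log x\le2(\sqrt x-1)$, $\mathbb Ev^{-1/2}\le\sqrt2$ and $e^{-c}\to0$, we obtain $\operatorname{avg}\sqrt{\hat v/v}\ge1-o_P(1)$. Now
$$\sqrt{\hat v/v}=\sqrt{p\hat p}+\sqrt{(1-p)(1-\hat p)}+\frac{y-p}{\sqrt p}\sqrt{\hat p}-\frac{y-p}{\sqrt{1-p}}\sqrt{1-\hat p}.$$
The last two terms average to $o_P(1)$ by Lemma 2. The first two sum to at most $1-(p-\hat p)^2/2$. This proves (5).

Let $\hat d(i,i')=J^{-1}\sum_j|\hat p_{ij}-\hat p_{i'j}|$. It is additive along the estimated order, because each fitted column is monotone. By (5), a uniformly chosen pair has $\hat d(i,i')=d(\theta_i,\theta_{i'})+o_P(1)$, where $d$ is the expectation of $|p^*_{ij}-p^*_{i'j}|$ over the agenda. The function $d$ is additive along the true order and positive at distinct points.

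Among three uniformly chosen legislators, the truly outer pair therefore has the strictly largest $\hat d$ with probability tending to one. The third legislator is then estimated strictly between them. It follows that four uniformly chosen legislators are estimated in their true order or its reverse, with probability tending to one. Hence $\mathbb E\hat\tau^2\to1$. ∎

In case (c), reflect so that $\hat\tau\ge0$. For a random pair and a random bill, both $\hat\theta_i-\hat\theta_{i'}$ and $\hat p_{ij}-\hat p_{i'j}$ have the correct sign with probability tending to one. So does $\hat\beta_j$, as claimed in Section 3.4.

### A.3 Agendas That Force a Clustering

Let $f_1,\dots,f_N$ be nonconstant affine functions, and put $f_P=\sum_{k\in P}f_k$ for $P\subseteq\{1,\dots,N\}$. A nonempty collection $\mathcal P$ of such sets is *admissible* if there are no $k\ne l$ for which $\{k\}$, $\{l\}$ and $\{k,l\}$ all occur among the sets $P\cap\{k,l\}$, $P\in\mathcal P$. Its value is
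$$V(\mathcal P)=\int\max_{P\in\mathcal P}f_P\,d\mu.$$
Let $P_h=\{h,\dots,N\}$, with $P_{N+1}=\emptyset$. The collection $\mathcal C=\{P_1,\dots,P_{N+1}\}$ is admissible.

We call $(f_k)$ a *ladder* if $V(\mathcal P)<V(\mathcal C)$ for every other admissible $\mathcal P$, and $\max_hf_{P_h}(\theta)$ has a unique maximizer $h$ for $\mu$-almost every $\theta$. Let $A_h$ be the set on which this maximizer is $h$, and write $h(i)=h$ when $\theta_i\in A_h$. Each $A_h$ has positive measure, since otherwise deleting $P_h$ would not change the value.

Given a ladder, consider agendas indexed by $\varepsilon>0$ that contain two kinds of bills.

- An *active* bill has a level $k(j)\le N$, a multiplier $r_j>0$, and index $\alpha_j+\beta_j\theta=m_*+\varepsilon r_jf_{k(j)}(\theta)$. There are finitely many active types, and $\mathbb E[r_j;\,k(j)=k]=w>0$ is the same for every $k$.
- A *passive* bill has index $m_j'+\varepsilon g_j(\theta)$. Here $m_j'$ lies in a finite set that excludes $\pm m_*$, and $g_j$ is a nonconstant affine function with square-integrable coefficients.

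The distribution of these ingredients does not depend on $\varepsilon$, and passive bills may be absent.

Write $X=o_*(1)$ if for each $\delta>0$ there is $\varepsilon_0>0$ such that $P(|X|>\delta)\to0$ for every fixed $\varepsilon<\varepsilon_0$ and every $\ell_0$ estimator. For active bills, define
$$x^\circ_{ij}=\mathbb 1\{h(i)\le k(j)\},\qquad x_{ij}=\mathbb 1\{\hat m_{ij}>m_*-1\},\qquad e_i=\frac1J\sum_{j\text{ active}}|\hat p_{ij}-qx^\circ_{ij}|.$$

**Lemma 3.** *Let $N\ge2$ and $\lambda_0<\lambda<\infty$.*

*(i) $\Pi(\hat\psi)=o_*(1)$ and $I^{-1}\sum_ie_i=o_*(1)$.*

*(ii) There is $e_*>0$ such that, for all small $\varepsilon$, the set $G=\{i:e_i\le e_*\}$ has the following properties with probability tending to one. Any $N+1$ of its members simultaneously satisfy $x_{ij}=x^\circ_{ij}$ on more than half of the bills of each active type. After a possible reflection, $\hat\theta_i<\hat\theta_{i'}$ whenever $i,i'\in G$ and $h(i)<h(i')$.*

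*Proof.* Constants $C$ do not depend on $\varepsilon$. Write $\operatorname{avg}'=(IJ)^{-1}\sum_i\sum_{j\text{ active}}$.

*Step 1: a comparison fit.* For an active bill, let $m^\circ_{ij}=m_*$ if $x^\circ_{ij}=1$, and $m^\circ_{ij}=-\infty$ otherwise. For a passive bill, let $m^\circ_{ij}$ be the unique minimizer of $\ell(\Phi(m_j'),\cdot)$.

This array is a limit of fits. Take $t_i=-M^{2h(i)}$. For active bills take $a_j=m_*$ and $b_j=M^{-2k(j)-1}$. For passive bills take $b_j=0$, and let $a_j$ be $m^\circ_{ij}$ truncated to $[-M,M]$. For fixed $M$ we have $\Pi\to0$. As $M\to\infty$, the expected losses converge to $\ell(p_{ij},m^\circ_{ij})$ uniformly over the cells. Thus (3) gives
$$R(\hat\psi)+\Pi(\hat\psi)\le\operatorname{avg}\ell(p_{ij},m^\circ_{ij})+o_P(1).$$

For a passive bill, $\ell(p,m^\circ_{ij})-\ell^*(p)\le C\{p-\Phi(m_j')\}^2$. Indeed, the left side is bounded, and near $\Phi(m_j')$ it is zero or at most a Bernoulli Kullback–Leibler divergence. For an active bill,
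$$|p_{ij}-q-\varepsilon\phi(m_*)r_jf_{k(j)}(\theta_i)|\le C\varepsilon^2(1+\theta_i^2).$$
By (4), with probability tending to one,
$$\Pi(\hat\psi)+\operatorname{avg}'U(\hat m_{ij})+\varepsilon\phi(m_*)\operatorname{avg}'r_jf_{k(j)}(\theta_i)\{F(m^\circ_{ij})-F(\hat m_{ij})\}\le C\varepsilon^2. \tag{6}$$
The third term is at most $C\varepsilon$ in absolute value. The first two are nonnegative, so both are $o_*(1)$.

*Step 2: reduction to two fitted values.* Call an active cell *regular* if $\hat m_{ij}\le m_*-3$ or $|\hat m_{ij}-m_*|<1$. Any bounded function that is continuous and zero at both $-\infty$ and $m_*$ is at most $\delta+C_\delta U$, for each $\delta>0$. Hence $\operatorname{avg}'$ of each of
$$\mathbb 1\{\text{cell not regular}\},\qquad|\hat p_{ij}-qx_{ij}|,\qquad\{F(\hat m_{ij})-F(m_*)x_{ij}\}^2$$
is $o_*(1)$. Drop the first two terms of (6) and divide by $\varepsilon\phi(m_*)F(m_*)$. The Cauchy–Schwarz inequality and the law of large numbers give
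$$\operatorname{avg}'r_jf_{k(j)}(\theta_i)x_{ij}\ge wV(\mathcal C)-o_*(1). \tag{7}$$

*Step 3: the fitted patterns are admissible.* Given the data, independently draw one bill $j_k$ from each level $k$, with probabilities proportional to $r_j$. Let $\mathbb E'$ denote expectation over these draws. With probability tending to one, all selection probabilities lie between $1/(CJ)$ and $C/J$.

Let $Q_i=\{k:x_{ij_k}=1\}$ if all $N$ selected cells of legislator $i$ are regular, and let $Q_i=\emptyset$ otherwise. The expected share of legislators in the second case is $o_*(1)$. By (7) and Cauchy–Schwarz,
$$\mathbb E'\,\frac1I\sum_if_{Q_i}(\theta_i)\ge V(\mathcal C)-o_*(1). \tag{8}$$

The collection $\mathcal P=\{Q_1,\dots,Q_I\}$ is admissible. Suppose instead that $Q_{i_1},Q_{i_2},Q_{i_3}$ meet $\{k,l\}$ in $\{k\},\{l\},\{k,l\}$, respectively. Regularity gives
$$|\hat m_{i_1j_k}-\hat m_{i_3j_k}|<2<|\hat m_{i_2j_k}-\hat m_{i_3j_k}|,$$
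so $|\hat\theta_{i_1}-\hat\theta_{i_3}|<|\hat\theta_{i_2}-\hat\theta_{i_3}|$. Bill $j_l$ gives the opposite inequality, a contradiction.

*Step 4: identifying the patterns.* The law of large numbers holds simultaneously for the finitely many admissible collections. Thus (8) implies
$$\mathbb E'\{V(\mathcal C)-V(\mathcal P)\}+\mathbb E'\,\frac1I\sum_i\Big\{\max_{P\in\mathcal P}f_P(\theta_i)-f_{Q_i}(\theta_i)\Big\}=o_*(1),$$
where both terms are nonnegative. By the ladder property, the chance of drawing $\mathcal P\ne\mathcal C$ is $o_*(1)$.

When $\mathcal P=\mathcal C$, a legislator with $Q_i\ne P_{h(i)}$ contributes at least the gap between the two largest values of $f_{P_h}(\theta_i)$. This gap is almost surely positive and does not depend on $\varepsilon$. The expected share of such legislators is therefore $o_*(1)$. The lower bound on the selection probabilities now gives $\operatorname{avg}'|x_{ij}-x^\circ_{ij}|=o_*(1)$. With Step 2, this proves (i).

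*Step 5: the order.* Legislator $i$ has $x_{ij}\ne x^\circ_{ij}$ on at most $Ce_iJ$ active bills. Every active type has a positive limiting frequency, so the first claim in (ii) holds for small $e_*$.

By (i), for small $\varepsilon$ the set $G$ contains legislators from every $A_h$, with probability tending to one. Choose any $i_1,\dots,i_{N+1}\in G$ with $h(i_h)=h$. For each $k$, some bill of level $k$ has $x_{ij}=1$ at $i_1,\dots,i_k$ and $x_{ij}=0$ at the others. It strictly separates these two sets on the estimated scale. All these separations have the direction of $\hat\theta_{i_{N+1}}-\hat\theta_{i_1}$, so $\hat\theta_{i_h}$ is strictly monotone in $h$. Replacing one chosen legislator leaves at least two in place and so preserves the direction. The direction is thus the same for all choices. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

For $u>0$, take $f_1(\theta)=-\theta$ and $f_2(\theta)=u(\theta-z)+\theta$. Then $f_{P_1}=u(\theta-z)$, $f_{P_2}=u(\theta-z)+\theta$ and $f_{P_3}=0$, so
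$$A_1=(z,0),\qquad A_2=(0,\infty),\qquad A_3=(-\infty,z).$$
Put $S_+=\int\theta_+\,d\mu=\frac12\int|\theta|\,d\mu$, $S_z=\int_{\theta<z}|\theta|\,d\mu$ and $W=u\int(\theta-z)_+\,d\mu$. Condition (2) says that $0<2S_z<S_+$. All three sets therefore have positive measure. Also $V(\mathcal C)=W+S_+$, and every proper subcollection of $\mathcal C$ has a smaller value.

Any other admissible collection contains $\{1\}$, and so omits $\{2\}$ or $\{1,2\}$. As $u\to\infty$, dominated convergence bounds its value minus $W$ in these two cases by
$$\int\max\{0,-\theta,u(\theta-z)\}\,d\mu-W\to S_z,$$
$$\int\max\{0,-\theta,u(\theta-z)+\theta\}\,d\mu-W\to S_z+\int_{\theta>z}\theta\,d\mu=2S_z.$$
Both limits are below $S_+$, so $(f_1,f_2)$ is a ladder for large $u$.

Give equal probability to the bills with indices $\Phi^{-1}(q_\lambda)+\varepsilon f_k(\theta)$, for $k=1,2$ and $\lambda\in\Lambda$. For a given $\lambda$, its own two types are active. The others are passive, because the values $q_\lambda$ are distinct and below $1/2$. For small $\varepsilon$, Lemma 3(i) shows that at most $\delta I$ legislators lie outside $G$, with probability tending to one. Lemma 3(ii) gives the stated order. ∎

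For Corollary 1, sufficiency is Proposition 1. If $\mu$ has no atoms, some $z$ satisfies (2). For small $\delta$, the order in Theorem 1 then keeps $|\hat\tau|$ away from one.

For necessity in (i), mix the agenda with passive bills of index $\varepsilon(\theta-\xi_j)$, where $\xi_j\sim N(0,1)$. Their cutpoints have full support. Lemma 3 applies with any fixed share of these bills below one, which also justifies the remark on close votes in Section 3.2. For necessity in (ii), take $\Lambda=\{\lambda\}$. Then $p_{ij}\to q_\lambda$ uniformly as $\varepsilon\to0$, so the agenda qualifies whenever $q'<q_\lambda$. ∎

### A.5 Proof of Theorem 2

**Lemma 4.** *If $\mu$ has an everywhere positive density, then for every $N$ there are constants $d_k$ such that $f_k(\theta)=d_k+(-2)^k\theta$, $k\le N$, form a ladder.*

*Proof.* The slope of any nonempty sum of these functions has the sign of its highest-level term. In particular, the functions $f_{P_h}$ have distinct slopes, so ties have measure zero. For $N=1$, take $d_1=0$.

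Suppose that $f_1,\dots,f_{N-1}$ form a ladder. For an admissible $\mathcal P$ on $\{1,\dots,N\}$, let
$$\mathcal P^-=\{P\setminus\{N\}:N\in P\in\mathcal P\}.$$
This collection is admissible or empty. By monotone convergence and $\int\theta\,d\mu=0$, we have $V(\mathcal P)-d_N\to V(\mathcal P^-)$ as $d_N\to\infty$. The limit is $-\infty$ if $\mathcal P^-$ is empty.

For large $d_N$, the induction hypothesis thus shows that the members containing $N$ of any maximizing collection are exactly $P_1,\dots,P_N$. A further member containing some $k<N$ but not $N$ would violate admissibility on $\{k,N\}$, together with $P_1$ and $P_N$. Finally, including $\emptyset$ strictly raises the value, because $f_{P_1},\dots,f_{P_N}$ all tend to $-\infty$ in the same tail. Hence $\mathcal C$ is the unique maximizer. ∎

*Step 1: the agenda.* Take this ladder with $N=2n$, and let $B\ge2^{N+2}$ be a constant to be chosen. For each $s\le n$ and each of the two levels $2\pi(s)-1$ and $2\pi(s)$, create two active types:

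- a *steering* type for group $s$, with multiplier $B^{-3s}$ and weight $B^{2s}$;
- a *base* type, with multiplier $1$ and weight $1-B^{-s}$.

The probability of a type is its weight divided by the total weight $Z$. At every level, the products of weight and multiplier sum to one, so Lemma 3 applies with $w=1/Z$. We work on the event that all type frequencies are within a factor of two of their probabilities. Set
$$T_s=[B^{3s-1}/\varepsilon,\;2B^{3s-1}/\varepsilon].$$

Below, constants $C$ depend only on $\lambda$ and $n$. For small $\varepsilon$ and $\theta_i\in T_s$, we have $\theta_i\le(-1)^kf_k(\theta_i)\le2^{N+1}\theta_i$. On the steering bills of group $s$ this gives
$$\frac1{CB}\le(-1)^{k(j)}(p_{ij}-q)\le\frac CB. \tag{9}$$
On the steering bills of a group $s'>s$, it gives $|p_{ij}-q|\le CB^{3s-1-3s'}$.

*Step 2: excess loss.* Let $\Delta(p,m)=\ell(p,m)-\ell^*(p)\in[0,c]$. We use three facts.

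(A) If $m\in\{-\infty,m_*\}$, then $\Delta(p,m)\le2c|p-q|$. Both $\ell(\cdot,m)$ and $\ell^*$ are $c$-Lipschitz, and they agree at $q$.

(B) If $p<q$, then $\Delta(p,-\infty)=0$. If $p>q$, then $\Delta(p,m_*)\le C(p-q)^2$. This follows from the Kullback–Leibler bound when $p\le1-q$, and from boundedness otherwise.

(C) If $p>q$ and $m\le m_*-1$, or if $p<q$ and $m>m_*-1$, then $\Delta(p,m)\ge|p-q|/C$. By (4), comparison with $m_*$ gives the lower bound $(p-q)\{F(m_*)-F(m_*-1)\}$ in the first case. Comparison with $-\infty$ gives $(q-p)F(m_*-1)$ in the second.

*Step 3: a good position for each group.* For each $h\le N+1$, choose a *marker* $i_h$ that minimizes $e_i+\hat\theta_i^2/J$ among legislators with $h(i)=h$. Since $\mu(A_h)>0$, Lemma 3(i) gives
$$e_{i_h}+\hat\theta_{i_h}^2/J=o_*(1). \tag{10}$$

Let $R_i(t)=J^{-1}\sum_j\Delta(p_{ij},\hat\alpha_j+\hat\beta_jt)$. Take $\theta_i\in T_s$ and put $i^*=i_{2\pi(s)}$. The ideal value $m^\circ_{i^*j}$ is $m_*$ at level $2\pi(s)$ and $-\infty$ at level $2\pi(s)-1$. Apply (9) and (B) to the group's own steering bills, (A) to those of later groups, and $\Delta\le c$ to all remaining bills. This yields
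$$\frac1J\sum_j\Delta(p_{ij},m^\circ_{i^*j})\le\frac CZ\Big\{B^{2s-2}+\sum_{s'>s}B^{3s-1-s'}+\sum_{s'<s}B^{2s'}+n\Big\}\le\frac{CB^{2s-2}}Z.$$
The loss is $e^c$-Lipschitz in the fitted probability. Hence
$$R_i(\hat\theta_{i^*})\le CB^{2s-2}/Z+e^ce_{i^*}. \tag{11}$$

*Step 4: almost all members follow their steering bills.* Call a member $i$ of group $s$ *stray* if $x_{ij}\ne\mathbb 1\{k(j)\text{ is even}\}$ on at least half of the bills of one of its two steering types. By (9) and (C), a stray legislator has
$$R_i(\hat\theta_i)\ge B^{2s-1}/(CZ). \tag{12}$$

Take a common $C$ in (11) and (12), and fix $B$ with $B/C-C\ge2$. By (10), we can then fix $\varepsilon$ so small that, with probability tending to one, all markers belong to $G$ and satisfy
$$e^ce_{i_h}+\hat\theta_{i_h}^2/(2J)\le1/Z.$$
Move each stray legislator to the original position of her group's marker, keeping all bill parameters fixed. By (11) and (12), each move lowers $R+\Pi$ by at least $1/(ZI)$. Inequality (3) shows that only $o_P(I)$ legislators are stray.

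*Step 5: the order.* By Lemma 3(ii), we may reflect so that $\hat\theta_{i_1}<\dots<\hat\theta_{i_{N+1}}$. More than half of the bills of each type have $x_{ij}=x^\circ_{ij}$ at all markers, and these bills have $\hat\beta_j<0$.

Let $i$ be a member of group $s$ who is not stray. One of these bills at level $2\pi(s)$ has $x_{ij}=1$, and one at level $2\pi(s)-1$ has $x_{ij}=0$. The first places $i$ to the left of marker $2\pi(s)+1$, and the second places her to the right of marker $2\pi(s)-1$. Thus
$$\hat\theta_{i_{2\pi(s)-1}}<\hat\theta_i<\hat\theta_{i_{2\pi(s)+1}}.$$
These open intervals are disjoint and increase with $\pi(s)$. ∎

### A.6 Proof of Theorem 3

We use an exchange argument of the kind familiar from monotone comparative statics (Topkis, 1978). Since $c>\log2$, the function $-\rho(m)=\log\Phi(m)$ has derivative at least $\phi(m)$ for $m\ge0$. By symmetry and monotonicity,
$$|F(m)-F(m')|\ge|\Phi(m)-\Phi(m')|\quad\text{for all }m,m'.$$

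Exchange the estimates of a pair $\{i,i'\}\in\mathcal B$. This preserves $\Pi$ and the sign constraints. By (4), it changes $IJR$ by
$$\sum_j(p_{ij}-p_{i'j})\{F(\hat m_{ij})-F(\hat m_{i'j})\}.$$
If $\hat\beta_j\beta_j\ge0$, the summand is at most $-|p_{ij}-p_{i'j}|\,|\hat p_{ij}-\hat p_{i'j}|$. Otherwise it is at most $2c=\lambda^2$. The total change is therefore at most
$$(1+\lambda^2)\omega J-\sum_j|p_{ij}-p_{i'j}|\,|\hat p_{ij}-\hat p_{i'j}|.$$

Choose a uniformly random matching of $\lfloor I/2\rfloor$ pairs of legislators, and exchange every matched pair that belongs to $\mathcal B$. The changes add, and each pair is matched with probability $\lfloor I/2\rfloor/\binom I2$. The expected change in $R$ is thus at most
$$\frac{\lfloor I/2\rfloor}{I}\big\{(1+\lambda^2)\omega-D\big\}.$$
Some matching achieves this bound. By (3), no feasible change lowers $R+\Pi$ by more than $o_P(1)$, which proves the theorem. ∎
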